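# Optimal encoding of dynamic stimuli by large populations of Poisson neurons: the asymptotic error and allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize the steady-state error of the exact Bayesian filter over heterogeneous populations of $M$ conditionally independent Poisson neurons, as $M\to\infty$. The tuning functions are arbitrary, apart from fixed bounds on the peak rate and the number of peaks. The stimulus is scalar and stationary. It is either a diffusion with additive noise, Lipschitz drift and a regular marginal density (smoothness $H=1/2$), or a Matérn Gaussian process of non-integer smoothness $H>0$.

We prove that the least mean square error is asymptotic to a constant times $M^{-2H/(1+H)}$. The constant is explicit up to a factor depending only on $H$, which lies between 0.37 and 1.11 for diffusions. Binary tuning attains the optimum asymptotically. Every asymptotically optimal sequence of populations distributes the edges of its tuning functions in proportion to the prior raised to the power $(1+H)/(1+3H)$, which is $3/5$ for diffusions. For $H<1$ and isotropic noise, the same law holds in every dimension when the budget is the total variation of the tuning functions.

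## 1 Introduction

Which population of spiking neurons represents a changing stimulus most accurately? Harel, Meir and Opper (2018) give this question a precise form: choose the tuning functions that minimize the steady-state Mean Square Error (MSE) of the optimal filter. The difficulty is that this filter is generally infinite-dimensional. They replace it by a Gaussian approximation and optimize a few population parameters by simulation.

Analytic treatments have relied on one of three simplifications. Some take the stimulus to be static (Ganguli & Simoncelli, 2014; Wang, Stocker & Lee, 2016). Some assume a uniform population of identical Gaussian neurons, which leaves no allocation to optimize (Susemihl, Meir & Opper, 2013). Others measure accuracy through Fisher information (Mosheiff et al., 2017), which is unreliable once tuning functions may be sharp (Bethge, Rotermund & Pawelzik, 2002).

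We solve the large-population problem without these simplifications. Let a scalar stimulus from either class of Section 2.1 have prior density $p$, noise amplitude $\sigma$ and smoothness $H$. For $M$ unimodal neurons with peak rate at most $h$, we prove

$$
\inf \mathrm{MSE}\ \sim\ \kappa\,\sigma^{\frac{2}{1+H}}\Big(\int p^{\frac{1+H}{1+3H}}\Big)^{\frac{1+3H}{1+H}}(2hM)^{-\frac{2H}{1+H}},
$$

where $\kappa$ depends only on $H$. We also show that the optimal allocation is unique. It depends on the temporal smoothness of the stimulus, so two stimuli with the same prior can require different allocations.

The proof does not compute the filter. We show that any population, after a negligible enlargement, can be decoded almost optimally from a short window of spikes. Within such a window the problem is local and scale invariant, and can be treated in the manner of high-resolution quantization.

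**Main contributions:** *(i)* The asymptotic optimal error for scalar stimuli, over all tuning shapes with bounded rate and boundedly many peaks. *(ii)* A proof that the power-law allocation is necessary and that binary tuning is sufficient. *(iii)* The best error attainable with any prescribed allocation, including multivariate stimuli with $H<1$. *(iv)* A finite-memory bound for exact decoding that is uniform over populations.

## 2 Problem Overview

### 2.1 State and observation model

The stimulus $(X_t)_{t\in\mathbb R}$ is a stationary process in $\mathbb R^d$ with marginal density $p$. It belongs to one of two classes, each with a scalar amplitude $\sigma>0$.

**Diffusions.** Here $dX_t=A(X_t)\,dt+\sigma\,dW_t$ with $A$ Lipschitz. We assume that $p$ is bounded and continuous, with finite moments of all orders, as holds for every stable linear drift. We set $H=1/2$.

**Matérn processes.** The coordinates are independent centered Gaussian processes with spectral density
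$$S(\omega)=\frac{\sigma^2}{2\pi}(\gamma^2+\omega^2)^{-H-1/2},$$
where $\gamma>0$ and $H>0$ is not an integer. When $H>1$ we assume $d=1$, except in Corollary 3. This class includes the models $(d/dt+\gamma)^kX=\sigma\dot W$, for which $H=k-1/2$.

A *population* $\Lambda$ is a finite list of bounded Borel tuning functions $\lambda_i:\mathbb R^d\to[0,\infty)$. Given $X$, the neurons fire as independent Poisson processes with rates $\lambda_i(X_t)$. With $\mathcal N_0$ the spike history on $(-\infty,0]$, the steady-state error is
$$\epsilon(\Lambda)=\mathbf E\,\big|X_0-\mathbf E[X_0\mid\mathcal N_0]\big|^2 .$$

We assume that each $\lambda_i$ has finite total variation, and define the *edge measure* and *edge mass* by
$$\mu_\Lambda=\sum_i|D\lambda_i|,\qquad V_\Lambda=\mu_\Lambda(\mathbb R^d).$$
For smooth tuning, $\mu_\Lambda$ has density $\sum_i|\nabla\lambda_i|$. A binary neuron $h\mathbf 1_E$ contributes $h$ times the perimeter of $E$. For narrow scalar bumps of equal height, $\mu_\Lambda/V_\Lambda$ is asymptotically the distribution of preferred stimuli.

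Throughout,
$$n=\lfloor H\rfloor,\qquad \beta=\frac{2H}{1+H},\qquad a=\frac1{1+\beta}=\frac{1+H}{1+3H}.$$

### 2.2 Model limitations

Tuning is fixed in time, and rates do not depend on spike history. We impose no baseline rate and no budget on the number of spikes. The results are asymptotic, with no rate of convergence. The exact law does not cover integer $H$ or multivariate stimuli with $H>1$. The constant $\kappa$ is defined by a variational problem that we do not solve in closed form.

## 3 Decoding

This section states the facts about decoding on which the results rest. They are proved in Appendix A. Here and in the appendices we take $\sigma=1$; the general case follows by replacing $X$ with $X/\sigma$. The letter $C$ denotes constants whose value may change.

### 3.1 Local structure of the stimulus

Let $U_k=X_0^{(k)}/k!$ for $0\le k\le n$, and let $U=(U_0,\dots,U_n)$. Put
$$e_\omega(t)=e^{i\omega t}-\sum_{k\le n}\frac{(i\omega t)^k}{k!},\qquad S_Z(\omega)=\frac{|\omega|^{-1-2H}}{2\pi}.$$
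Let $Z$ have independent centered Gaussian coordinates with covariance $\int e_\omega(t)\overline{e_\omega(t')}S_Z(\omega)\,d\omega$. Then $(Z_{ct})_t$ has the law of $c^HZ$. For $H=1/2$, $Z$ is standard Brownian motion.

**Claim 1.**

1. $\|X_t-\sum_kU_kt^k\|_4\le C|t|^H$.
2. The law of $X$ on $[-T,0]$ is within total variation $o(1)$, as $T\to0$, of the law of $\sum_kU_kt^k+Z_t$ with $Z$ independent of $U$.
3. As $\delta\to0$, the mutual information $\mathcal I(\delta)=I(X_{(-\infty,0]};X_{[\delta,1]})$ is $O(1/\delta)$ for diffusions and $O(\log^4(1/\delta))$ for Matérn processes.

### 3.2 Anchor populations

A simple auxiliary population will serve to control large errors and to shorten the filter's memory.

**Claim 2.** For $0<w\le1$ there are a finite partition of $\mathbb R^d$ and a map $q$, constant on its cells, with $\|q(X_0)-X_0\|_4\le Cw$. If $d=1$, the cells are $O(1/w)$ intervals. Let $\mathcal A(w,r)$ have one neuron $r\mathbf 1_E$ for each cell $E$. Its edge mass is at most $Cr/w$, and its past spikes yield estimators with
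$$\|\tilde U_k-U_k\|_4\le Cr^k(w+r^{-H}),\qquad 0\le k\le n .$$

We call $\mathcal A(w,r)$ the *anchors*.

### 3.3 Decoding with short memory

Write $\ell_b(z)=\min(|z|,b)^2$.

**Claim 3.** Let $\Lambda$ be any population, $\hat X$ any estimator based on its past spikes, and $\Lambda^+=\Lambda\cup\mathcal A(w,r)$. Let $Q$ be a cube, $b>0$ and $0<\delta<T\le1$. Some estimator $u$, using only the spikes of $\Lambda^+$ in $[-T,0]$, satisfies
$$
\begin{aligned}
\mathbf E[\ell_b(X_0-u);X_0\in Q]\le{}&\mathbf E[|X_0-\hat X|^2;X_0\in Q]+Cbw+Cb^2\sqrt w\\
&+Cb^2\sqrt{\frac{\mathcal I(\delta)+\delta V_{\Lambda^+}}{rT}} .
\end{aligned}
$$
The constant depends only on the stimulus and on $Q$.

## 4 Encoding

### 4.1 The optimal population of $M$ neurons

Fix $h>0$ and an integer $K\ge1$. A scalar tuning function is *admissible* if $0\le\lambda\le h$ and every set $\{\lambda>z\}$ is a union of at most $K$ intervals. The case $K=1$ contains all unimodal and monotone functions with values in $[0,h]$. Let $\epsilon_M^*$ be the infimum of $\epsilon(\Lambda)$ over populations of at most $M$ admissible neurons.

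The constants $\kappa(d,H)\in(0,\infty)$ below are defined in Appendix B and depend only on $d$ and $H$.

**Theorem 1.** For every scalar stimulus of Section 2.1,
$$\lim_{M\to\infty}(2KhM)^\beta\,\epsilon^*_M=\kappa(1,H)\,\sigma^{2-\beta}\Big(\int p^a\Big)^{1+\beta}.\tag{1}$$
The limit is unchanged if tuning functions may take only the values $0$ and $h$. If populations $\Lambda_M$ of at most $M$ admissible neurons satisfy $\epsilon(\Lambda_M)/\epsilon^*_M\to1$, then
$$\frac{\mu_{\Lambda_M}}{2KhM}\ \longrightarrow\ \frac{p(x)^a\,dx}{\int p^a}\quad\text{weakly}.\tag{2}$$
For diffusions,
$$0.37<\Big(\frac{\pi}{8e^2}\Big)^{1/3}\le\kappa(1,\tfrac12)\le\Big(\frac43\Big)^{1/3}<1.11.\tag{3}$$

### 4.2 Arbitrary allocations and multivariate stimuli

For integrable $\rho\ge0$ define, with $0\cdot\infty=0$,
$$\mathcal F(\rho)=\kappa(d,H)\,\sigma^{2-\beta}\int p\,\rho^{-\beta}.$$

**Theorem 2.** Let $X$ be any stimulus of Section 2.1.

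(a) Suppose that, along a sequence $V\to\infty$, the measures $\mu_{\Lambda_V}/V$ have bounded mass and converge vaguely to $\mu$. Let $\rho$ be the density of the absolutely continuous part of $\mu$. Then $\liminf V^\beta\epsilon(\Lambda_V)\ge\mathcal F(\rho)$.

(b) For every integrable $\rho\ge0$ there are populations with $\mu_{\Lambda_V}/V\to\rho\,dx$ weakly and $V^\beta\epsilon(\Lambda_V)\to\mathcal F(\rho)$.

Consequently,
$$\lim_{V\to\infty}V^\beta\inf_{V_\Lambda\le V}\epsilon(\Lambda)=\kappa(d,H)\,\sigma^{2-\beta}\Big(\int p^a\Big)^{1+\beta}.$$

**Corollary 3.** Consider a Matérn stimulus of any dimension and any non-integer $H>0$. Over populations of $M$ neurons with rates at most $h$ and convex sets $\{\lambda_i>z\}$, the optimal error is bounded above and below by positive constant multiples of $M^{-\beta}$.

### 4.3 Interpretation

The exponents have a simple heuristic explanation. Two paths that differ by $s$ for a time $\tau$ are distinguished only by neurons with an edge between them. At edge density $\rho V$, these neurons fire about $\rho Vs\tau$ distinguishing spikes. The stimulus becomes unpredictable by $s=\tau^H$ over the same time. Setting the spike count to one gives $s^2=(\rho V)^{-\beta}$.

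| Stimulus | Optimal MSE | Edge density |
|---|---|---|
| Diffusion, $H=1/2$ | $M^{-2/3}$ | $p^{3/5}$ |
| Matérn, $H=3/2$ | $M^{-6/5}$ | $p^{5/11}$ |
| Matérn, $H=5/2$ | $M^{-10/7}$ | $p^{7/17}$ |

As $H\to\infty$, the exponent $a$ tends to $1/3$, the value for MSE-optimal static codes. As $H\to0$ it tends to $1$, the value usually associated with information maximization. An allocation close to the prior is therefore also compatible with minimizing the MSE for a rough stimulus.

For a Gaussian prior, the optimal edge distribution is Gaussian, with $1/a$ times the prior variance. The drift of a diffusion enters only through $p$. To leading order, the number of neurons, the peak rate and the number of peaks matter only through their product.

## 5 Comparison to Previous Work

### 5.1 Neural decoding

Rhodes and Snyder (1977) derive an exact filter for uniform Gaussian populations, and Harel et al. (2018) an approximate filter for non-uniform ones. Our bounds concern the exact filter for arbitrary tuning, so they account for the information carried by the absence of spikes.

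Finite-window guarantees usually assume filter stability (e.g., Kara & Yüksel, 2020), which is hard to verify uniformly over encoders. Claim 3 combines two other ideas. The first is that small predictive information (Bialek, Nemenman & Tishby, 2001) allows observations to be predicted from a short window (Sharan, Kakade, Liang & Valiant, 2018). The second is the addition of sparse direct observations, as in Montanari (2008). Here the anchors turn a guarantee for predicting spikes into one for estimating the state.

### 5.2 Neural encoding

The closest analytic work is Susemihl et al. (2013), who optimize the common width of a uniform Gaussian population for Matérn stimuli. Their mean-field equation for the Ornstein–Uhlenbeck process, optimized over the width, already suggests the exponent $2/3$ within that family. It provides neither a bound for other populations nor an allocation law.

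Harel et al. (2018) optimize the center and variance of a Gaussian population numerically, at fixed tuning width. That regime differs from ours, where the shapes are free. Our lower bound applies to Gaussian tuning, but we do not claim that Gaussian tuning attains $\kappa$. Mosheiff et al. (2017) allocate cells among grid modules for a random walk, using Fisher information.

For static stimuli, power-law allocations are derived by Ganguli and Simoncelli (2014) and Wang et al. (2016). Errors of order close to $M^{-2}$ are discussed by Berens et al. (2011) and Kim, Fiete and Schwab (2020), and the advantages of binary tuning by Bethge et al. (2002). For noiseless binary sensors, Shrivastava et al. (2009) find a resolution inversely proportional to the density of sensor boundaries.

Theorem 2 is a filtering analogue of the quantization formulas of Bennett (1948) and Zador (1982). We borrow from that theory the passage from cubes to general densities (Graf & Luschgy, 2000), and the formulation through limiting allocations (Bouchitté, Jimenez & Rajesh, 2002). We know of no earlier asymptotically exact solution of the dynamic encoding problem over all unimodal populations.

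## A Derivation of the decoding results

We use two standard facts repeatedly. First, Poisson processes whose intensities differ by $m$ in $L^1$ can be coupled to coincide with probability $e^{-m}\ge1-m$. Second, the coarea formula gives
$$|D\lambda|(Q)=\int_0^\infty\mathrm{Per}(\{\lambda>z\};Q)\,dz$$
for open $Q$ (Ambrosio, Fusco & Pallara, 2000, Chapter 3). Decoders may be randomized, since this does not lower the optimal risk.

### A.1 Proof of Claim 1

**Diffusions.** Part 1 follows from the SDE and the moment assumption.

For part 2, Girsanov's theorem shows that $X$ on $[-T,0]$ has relative entropy $O(T)$ with respect to Brownian motion started from $p$ at time $-T$. The latter has density $p(x_{-T})$ with respect to Wiener measure with Lebesgue initial distribution. The process $U_0+Z$ has density $p(x_0)$ with respect to the same measure. The $L^1$ distance between these densities is $\mathbf E\int|p(x+Z_{-T})-p(x)|\,dx\to0$.

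For part 3, let $X^x$ be the solution started at $x$. The process $X^x_t-(1-t/\delta)x$ starts at $0$ and equals $X^x_\delta$ at time $\delta$. It solves the same SDE with an added drift $O(|x|/\delta)$. Hence $\mathrm{KL}(X^x_\delta\|X^0_\delta)\le C|x|^2/\delta$. By the Markov property, $\mathcal I(\delta)=I(X_0;X_\delta)$, which is at most the average of this divergence under $p$.

**Matérn processes, parts 1 and 2.** It suffices to treat one coordinate. The remainder $Y_t=X_t-\sum_kU_kt^k$ has the covariance of $Z$ with $S$ in place of $S_Z$. Since $S\le S_Z$, part 1 follows.

Let $\|\cdot\|_T$ be the Cameron–Martin norm of $Z$ on $[-T,0]$. A function $\int e_\omega\varphi(\omega)\,d\omega$ has squared norm at most $\int|\varphi|^2/S_Z$. A smooth compactly supported function vanishing at $0$ together with its first $n$ derivatives has this form, with $\varphi$ its Fourier transform. Apply this to $\chi e_\omega$, where $\chi$ is a cutoff equal to $1$ on $[-1,0]$, and rescale time. The result is
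$$
\|e_\omega\|_T^2\le
\begin{cases}CT^{2n+2-2H}|\omega|^{2n+2},&|\omega|T\le1,\\ CT|\omega|^{2H+1},&|\omega|T>1.\end{cases}\tag{4}
$$

In law $Z=Y+Y'$, where $Y'$ is independent of $X$ and has spectral density
$$S_Z-S\le C\min(|\omega|^{-1-2H},|\omega|^{-3-2H}).$$
Since $n<H<n+1$, (4) gives
$$\mathbf E\|Y'\|_T^2=\int\|e_\omega\|_T^2(S_Z-S)\,d\omega=O(T^{2n+2-2H}+T^2).$$

Next, $k!\,\mathrm{Cov}(Y_t,U_k)=\int e_\omega(t)(-i\omega)^kS\,d\omega$. The part with $|\omega|>\omega_0$ has squared norm at most $\int_{|\omega|>\omega_0}\omega^{2k}S$, which is small for large $\omega_0$. The rest has norm tending to zero, by (4). Thus $G=\mathbf E[Y\mid U]$ satisfies $\mathbf E\|G\|_T^2\to0$.

Diagonalize the covariance of $G+Y'$ in the Cameron–Martin space. Its eigenvalues $z_j$ satisfy $\sum_j z_j\to0$. In this basis, $Y-G$ has independent coordinates of variances $1-z_j$, and it is independent of $U$. The relative entropy of $Y$ given $U$ with respect to $Z$ is therefore
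$$\tfrac12\|G\|_T^2+\tfrac12\sum_j\big(-z_j-\log(1-z_j)\big).$$
Its mean tends to zero, and Pinsker's inequality proves part 2.

**Matérn processes, part 3.** For $t>0$, the moving-average representation gives
$$\Gamma(H+\tfrac12)e^{\gamma t}X_t=m(t)+\int_0^t(t-z)^{H-1/2}e^{\gamma z}\,dW_z,\tag{5}$$
where $m(t)$ is the same integral over $(-\infty,0]$. The last term of (5) is independent of the past. By the semigroup property of fractional integrals, a smooth $f$ on $[0,1]$ vanishing near $0$ has Cameron–Martin norm at most $C\|f^{(n+2)}\|_\infty$ for that term.

For each dyadic point $t_j=2^{-j}\in[\delta/2,1]$, expand
$$m(t)=\sum_k\zeta_{jk}(t/t_j-1)^k,\qquad t\in[t_j/2,3t_j/2].$$
The binomial series shows that $\mathbf E\zeta_{jk}^2\le C$. Keep the terms with $k\le\log^2(1/\delta)$ and round their coefficients to multiples of $\delta^{n+2}$, obtaining polynomials $\tilde m_j$. Together these have entropy $O(\log^4(1/\delta))$.

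Choose smooth $\chi_j$ supported in the intervals above, summing to $1$ on $[\delta,1]$, with $k$th derivatives $O(t_j^{-k})$. Then $f=\sum_j\chi_j(m-\tilde m_j)$ satisfies $\mathbf E\|f^{(n+2)}\|_\infty^2=O(\log^2(1/\delta))$. Given the $\tilde m_j$, the information that (5) on $[\delta,1]$ carries about $m$ is at most half the mean squared Cameron–Martin norm of $f$. Adding the entropy proves part 3. ∎

### A.2 Proof of Claim 2

For $k\in\mathbb Z^d$ put $m_k=\lfloor w^{-1}(1+|k|)^{-d-1}\rfloor$. If $m_k\ge1$, divide $k+[0,1)^d$ into $m_k^d$ equal cubes and let $q$ map each to its center. The remaining region forms one cell, or two half-lines if $d=1$, with $q=0$. The perimeters sum to at most $4d\sum_km_k\le C/w$, and $|q(x)-x|\le Cw(1+|x|)^{d+2}$.

The total rate is always $r$, so the spike times are independent of $X$. A spike at time $t$ reveals $q(X_t)$. Let $\theta$ be the least number $2^m/r$, with integer $m\ge0$, for which each interval
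$$[-2j\theta,-(2j-1)\theta],\qquad 1\le j\le n+1,$$
contains a spike. Then $\mathbf P(\theta>2^m/r)\le(n+1)e^{-2^m}$.

Take the last spike in each interval and interpolate the revealed values by a polynomial $\sum_{k\le n}\tilde U_kt^k$. The nodes are at least $\theta$ apart. By Claim 1, given the spike times, $\tilde U_k-U_k$ has $L^4$ norm at most $C\theta^{-k}(w+\theta^H)$. Averaging over $\theta$ finishes the proof. ∎

### A.3 Proof of Claim 3

Let $N$ denote the spikes of $\Lambda^+$ and let $\phi(z)=z\log z$. For $0\le t\le\infty$, set
$$j(t)=\sum_i\mathbf E\Big[\phi(\lambda_i(X_0))-\phi\big(\mathbf E[\lambda_i(X_0)\mid N_{[-t,0)}]\big)\Big].$$
Each summand is nonincreasing in $t$, by Jensen's inequality. The mutual information formula for point processes (Liptser & Shiryaev, 2001, Section 19.5), in its multivariate form, together with stationarity gives
$$J(T):=I(X;N_{(0,T]})=\int_0^Tj(t)\,dt .$$

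**Bounding $j(0)$.** The functional $\mathbf E\phi(\lambda(X_0))-\phi(\mathbf E\lambda(X_0))$ is convex and positively homogeneous in $\lambda$. It is therefore at most $\int_0^\infty-\phi(\mathbf P(\lambda(X_0)>z))\,dz$. Moreover,
$$-\phi(\mathbf P(X_0\in E))\le C\,\mathrm{Per}(E).$$
For $d=1$ this holds because a nontrivial set has perimeter at least $1$. For $d\ge2$ it follows from $-\phi(x)\le C\min(x,1-x)^{1-1/d}$, the boundedness of $p$ and the isoperimetric inequality. The coarea formula now gives $j(0)\le CV_{\Lambda^+}$.

**Bounding the value of old spikes.** Spikes in disjoint intervals are independent given $X$. Hence
$$I(N_{(-T',0]};N_{(0,T]})=J(T')+J(T)-J(T'+T)=\int_0^T\big(j(t)-j(T'+t)\big)\,dt.$$
By data processing and the chain rule, the left side is at most
$$I(X_{(-\infty,0]};X_{[\delta,1]},N_{(0,\delta]})\le\mathcal I(\delta)+J(\delta).$$
Letting $T'\to\infty$ yields
$$T\big(j(T)-j(\infty)\big)\le\mathcal I(\delta)+C\delta V_{\Lambda^+}.\tag{6}$$

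**Passing to estimation.** Let $\pi$ be the conditional law of the anchor cell containing $X_0$ given all past spikes. Let $\pi'$ be the same law given only the window. The anchors contribute exactly $r\,\mathbf E\,\mathrm{KL}(\pi\|\pi')$ to $j(T)-j(\infty)$, and all other contributions are nonnegative. By (6) and Pinsker's inequality, $b^2\,\mathbf E\|\pi-\pi'\|_{\rm TV}$ is bounded by the last term of the claim.

Put $g_u(x)=\ell_b(q(x)-u)\mathbf 1\{q(x)\in Q\}$, and let $u$ minimize $\pi'(g_u)$. Then
$$\pi'(g_u)\le\pi'(g_{\hat X})\le\pi(g_{\hat X})+b^2\|\pi-\pi'\|_{\rm TV}.$$
Take expectations and replace $q(X_0)$ by $X_0$ on both sides. The function $\ell_b$ is $2b$-Lipschitz, which accounts for the term $Cbw$. The indicator changes only if $X_0$ is within $\sqrt w$ of $\partial Q$ or $|q(X_0)-X_0|>\sqrt w$. This has probability $O(\sqrt w)$. ∎

## B Derivation of the encoding results

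### B.1 Reduction to a local problem

**Claim 4.** Given a population on an open cube $Q$ and a finite time window, there is a population of functions $c\mathbf 1_E$ with no greater edge mass in $Q$ whose spikes reproduce the original spikes up to an arbitrarily small total variation error. This holds uniformly over paths in $Q$. If $d=1$, each $E$ can be taken to be an interval.

*Proof.* For $\theta>0$ and $\zeta\in(0,1)$, replace $\lambda_i$ by the finitely many nonzero functions $\theta\mathbf 1\{\lambda_i>(k+\zeta)\theta\}$, $k\ge0$. Their sum is within $\theta$ of $\lambda_i$, so the coupling error tends to zero with $\theta$. By the coarea formula, the new edge mass averaged over $\zeta$ equals the old one. Some $\zeta$ therefore does not increase it.

For $d=1$, a set of finite perimeter is a finite union of intervals, up to a null set. Splitting it into these intervals preserves the edge mass. ∎

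Fix an open cube $Q$ and a number $\rho>0$. As $V\to\infty$, put
$$s=(\rho V)^{-\beta/2},\qquad\tau=s^{1/H},\qquad\text{so that}\quad\rho Vs\tau=1 .$$

**Claim 5.** There is $\kappa=\kappa(d,H)\in[0,\infty]$ with the following properties.

(i) If $V_{\Lambda_V}=O(V)$ and $\limsup\mu_{\Lambda_V}(Q)/V<\rho|Q|$, then the posterior means $\hat X$ satisfy
$$\liminf s^{-2}\,\mathbf E[|X_0-\hat X|^2;X_0\in Q]\ge\kappa|Q|\inf_Qp .$$

(ii) Suppose $\kappa<\infty$, and suppose estimators with $\|\tilde U_k-U_k\|_4=O(s\tau^{-k})$ are available. For each $R\ge1$ there are populations vanishing outside $Q$, with $\mu_{\Lambda_V}/V\to\rho\mathbf 1_Q\,dx$ weakly, and estimators $X'$ using their spikes and $\tilde U$, such that
$$\limsup s^{-2}\,\mathbf E[\ell_{Rs}(X_0-X');X_0\in Q]\le\kappa|Q|\sup_Qp+C/R .$$
Here $C$ does not depend on $R$. For fixed $R$, the populations consist of boundedly many functions $c\mathbf 1_E$ with $c=o(V)$. If $d=1$, each $E$ is a union of $o(V)$ intervals.

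Sections B.2 and B.3 define numbers $\kappa_R$ for $H<1$ and $H>1$ respectively. In both cases we set
$$\kappa=\sup_{R\ge1}\kappa_R .$$

**A common first step for (i).** Fix $R$. Apply Claim 3 with
$$b=Rs,\qquad\theta=(\log V)^{-1/4},\qquad w=\theta s,\qquad r=\theta^2/\tau .$$
The anchors add edge mass $O(\theta V)=o(V)$, so eventually $\mu_{\Lambda^+}(Q)\le\rho V|Q|$.

- If $H<1$, take $\delta=V^{-1/2}$ and a window of length $1/\log V$. The fraction in Claim 3 is $O(\tau V^{1/2}\log^{3/2}V)$. It tends to zero because $\tau\asymp V^{-1/(1+H)}$.
- If $H>1$, take $\delta=1/V$ and a window of length $\tau\log^5V$. The fraction is $O((\log V)^{-1/2})$.

All error terms in Claim 3 are then $o(s^2)$. It remains to prove, for estimators $u$ based on these shrinking windows, that
$$\liminf s^{-2}\,\mathbf E[\ell_{Rs}(X_0-u);X_0\in Q]\ge\kappa_R|Q|\inf_Qp .\tag{7}$$

### B.2 Rough stimuli: proof of Claim 5 for $H<1$

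A *scheme* consists of numbers $L,T>0$, a population on $(0,L)^d$ with edge mass at most $L^d$, and a decoder $u$ of its spikes in $[-T,0]$. The stimulus is $y+Z_t$, with $y$ uniform on the cube and independent of $Z$.

The loss is $\ell_R(y-u)$ if $y$ is more than $R$ from the boundary and the path stays in the cube during the window. Otherwise the loss is $R^2$. Let $\kappa_R$ be the infimum of the expected loss over all schemes.

Multiply lengths by $s$ and times by $\tau$, and divide rates by $\tau$. By self-similarity, this gives the same problem with edge density at most $1/(s\tau)=\rho V$, radius $Rs$, and losses multiplied by $s^2$.

**Lower bound.** By Claim 1, replacing $X$ with $U_0+Z$ on the window changes the expectation in (7) by $o(s^2)$. Bound the density of $U_0$ on $Q$ below by $\inf_Qp$. The restriction of $\Lambda^+$ to $Q$, together with $u$, is a rescaled scheme. Its boundary penalty has probability $o(1)$, because both $s$ and the window length tend to zero. This proves (7).

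**Upper bound.** Choose a scheme with expected loss at most $\kappa+1/R$. By Claim 4, we may take its functions to have the form $c\mathbf 1_E$. Add an ignored neuron if necessary to make its edge mass exactly $L^d$.

Rescale the scheme and extend each tuning function by reflection in the faces of its cube. Keep the largest cube of these tiles that fits in $Q$, and set the rates to zero elsewhere. Reflection creates no jumps. The outer boundary adds edge mass $O(1/\tau)=o(V)$. Thus the edge measure has the required limit. The rates are $O(1/\tau)$, and for $d=1$ each field has $O(1/s)$ components.

Let $X'$ be the output of the decoder for the tile containing $\tilde U_0$, or $\tilde U_0$ if there is no such tile. The event $|\tilde U_0-X_0|>Rs$ contributes $O(s^2/R^2)$, by the fourth-moment bound. The untiled part of $Q$ contributes $o(s^2)$.

Outside these events, $\ell_{Rs}(X_0-X')$ is at most the scheme's loss for the tile containing $X_0$. Indeed, either the correct tile is used or the boundary penalty applies. Replace $X$ by $U_0+Z$ using Claim 1, and bound $p$ by $\sup_Qp$. Since $Z$ is invariant under coordinate reflections, summing over tiles proves (ii). ∎

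### B.3 Differentiable stimuli: proof of Claim 5 for $H>1$

Here $d=1$ and $\Omega:=\tau/s\to\infty$. The stimulus crosses each edge quickly, so the local problem takes a different form.

**The limiting problem.** A *probe* consists of

- a location $y_i\in(0,L)$ and a weight $g_i>0$;
- a field $E_i$ of the form $(0,w_i)$, $(0,\infty)$ or $(-\infty,0)$;
- a bounded observation interval $J_i$.

Its cost is $g_i$ times the number of finite endpoints of $E_i$. A *scheme* consists of $L>0$, $T\ge1$, finitely many probes of total cost at most $L$, and a decoder $u$.

Let $y$ be uniform on $(0,L)$, let $v$ have the law of $U_1$, and let $\xi$ be uniform on $(-R^3,R^3)^{n+1}$. Take $y,v,\xi,Z$ independent, and put
$$F(t)=\sum_{k\le n}\xi_kt^k+Z_t,\qquad t_i=(y_i-y)/v .$$
The decoder sees $y$ and $v$. For each $i$ with $t_i\in[-T,0]$, it also sees a conditionally independent Poisson process on $J_i$ with intensity
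$$g_i|v|^{-1}\mathbf 1\{c+F(t_i)\in E_i\},\qquad c\in J_i .\tag{8}$$
The loss is $\ell_R(\xi_0-u)$ if $y-vT\in(0,L)$, and $R^2$ otherwise. Let $\kappa_R$ be the infimum of the expected loss.

Multiplying $L,y,y_i,v,g_i$ by a common factor leaves the problem unchanged. Hence $\kappa_R$ does not depend on the variance of $U_1$.

**Comparison with the spike process.** Consider a window $[-\tau T,0]$ with $\tau T\to0$. Take $\xi$ independent of $X$, and set
$$\bar U_k=U_k-s\tau^{-k}\xi_k .\tag{9}$$
Since $U$ has a density and $s\tau^{-k}\to0$, this shift changes its law by $o(1)$ in total variation, uniformly in $\xi$. By Claim 1, at a total variation cost of $o(1)$, we may assume that
$$\frac{X_{\tau t}}s=P(t)+F(t),\qquad P(t)=\Omega\Big(y+vt+\sum_{k=2}^n\bar U_k\tau^{k-1}t^k\Big)$$
on $[-T,0]$. Here $y=\bar U_0/\tau$ and $v=\bar U_1$. The variables $\bar U,\xi,Z$ are independent, and $\bar U$ has the law of $U$. In particular $y$ and $v$ are independent, because a stationary Gaussian process is independent of its derivative at the same time.

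Given $\bar U$, estimating $X_0=\bar U_0+s\xi_0$ amounts to estimating $\xi_0$. The events $X_0\in Q$ and $\bar U_0\in Q$ differ with probability $o(1)$.

Condition on $\bar U_0$ lying in a subinterval of $Q$, which we translate to $(0,\tau L)$. Then $y$ has density $O(1/L)$. Associate with probe $i$ the neuron with field $\tau y_i+sE_i$ and rate $g_i/s$. A total cost of $L$ corresponds to edge mass $L/s=\rho V\cdot\tau L$. Map each spike of this neuron at time $\tau t$ to
$$c=P(t)-\Omega y_i,$$
and retain it if $c\in J_i$. We show that the retained points approximate (8).

Suppose that all $J_i\subset[-3\Theta,3\Theta]$, where
$$\Theta/T^H\to\infty,\qquad T\Theta\alpha\to0,\qquad\alpha:=\tau T^2+\Theta/\Omega .\tag{10}$$
Work on the event
$$B^{-1}\le|v|\le B,\qquad|\bar U_k|\le B\ \ (k\ge2),\qquad\sup_{[-T,0]}(|F|+|F'|)<\Theta .\tag{11}$$
The supremum is of order $T^H$ in probability. So the probability of (11) tends to one when first $V\to\infty$ and then $B\to\infty$. Constants below may depend on $B$.

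On the window, $P(t)/\Omega=y+vt+O(\tau T^2)$ and $P'(t)=\Omega v(1+O(\alpha))$. Thus $P$ is monotone, and $c\in J_i$ forces $t=t_i+O(\alpha)$. There are three cases.

1. If $t_i\in[-T+C\alpha,-C\alpha]$, each $c\in J_i$ has exactly one preimage $t(c)$. The retained points have intensity
$$g_i|v|^{-1}(1+O(\alpha))\,\mathbf 1\{c+F(t(c))\in E_i\}.$$
Since $|F(t(c))-F(t_i)|=O(\Theta\alpha)$, this differs from (8) by $O(g_i\Theta\alpha)$ in $L^1$.
2. If $t_i$ is within $C\alpha$ of an end of the window, the $L^1$ difference is $O(g_i\Theta)$.
3. Otherwise, neither process has points.

Averaged over $y$, the first two cases have probabilities $O(T/L)$ and $O(\alpha/L)$. Also $\sum_ig_i\le L$. Hence on (11), the retained points and the data of the scheme can be coupled with failure probability $O(T\Theta\alpha)=o(1)$.

**Lower bound.** Take $Q=(0,\tau L)$, $T=\log^5V$ and $\Theta=T^{H+1}$, so that (10) holds. By Claim 4, at a cost of $o(s^2)$, assume that $\Lambda^+$ consists on $Q$ of multiples of interval indicators. Extend to infinity any interval that reaches $\partial Q$. This changes nothing unless the path leaves $Q$, which has probability $o(1)$ given $X_0\in Q$.

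Convert the neurons into probes. An interval of length $sw_i\le2s\Theta$ gives one probe, with $J_i=(-\Theta,w_i+\Theta)$. Every other interval gives a half-line probe at each finite endpoint, with $J_i=(-\Theta,\Theta)$. Two probes from the same neuron use disjoint sets of times, and on (11) each is unaffected by the other endpoint. The total cost is at most $L$.

At times not retained by any of a neuron's probes, $X_{\tau t}$ lies in its field exactly when $sP(t)$ does, because $|F|<\Theta$. Spikes at those times can therefore be simulated from $P$ alone.

A decoder for the scheme now proceeds as follows. It draws $\bar U_2,\dots,\bar U_n$ from their conditional law given $(y,v)$. It maps the points (8) back to spike times, discarding any without a preimage, and simulates the remaining spikes. It then outputs $(u-\bar U_0)/s$.

This scheme has expected loss at least $\kappa_R$, and its boundary penalty has probability $O(T/L)=o(1)$. The coupling and the bound $p\ge\inf_Qp$ prove (7).

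**Upper bound.** Fix a scheme with expected loss at most $\kappa+1/R$, padded to cost exactly $L$. Place its neurons on a tile of length $\tau L$, and extend them through $Q$ by reflection as in B.2. The rates are $O(1/s)$, each field has $O(1/\tau)$ components, and the outer boundary adds edge mass $O(1/s)$. All three quantities are $o(V)$, and the edge measure has the required limit.

First suppose that the decoder knows $\bar U$. It uses the tile containing $\bar U_0$, transforms the spikes as above, and applies the scheme's decoder. Reflected tiles are handled by a change of sign, which preserves the law of $(v,F)$.

Here $T$ and the $J_i$ are fixed, so (10) holds if $\Theta\to\infty$ slowly. The event that $y-vT\in(0,L)$ but the actual path leaves the tile has probability $o(1)$. By the coupling, the truncated risk on $Q$ is at most
$$s^2\big((\kappa+1/R)|Q|\sup_Qp+o(1)\big).$$

Finally, we obtain $\bar U$ from $\tilde U$ by standard dithering. Draw a uniformly shifted rectangular grid in $\mathbb R^{n+1}$, with spacing $2R^3s\tau^{-k}$ in coordinate $k$. Let $\bar U$ be the center of the cell containing $U$. Then (9) holds with $\xi$ uniform and independent of $X$.

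The estimator $\tilde U$ falls in a different cell with probability $O(R^{-3})$. Using the center of its cell therefore adds at most $Cs^2/R$ to the truncated risk. This proves (ii). ∎

### B.4 Proof of Theorem 2

**Part (a).** Fix $\eta>0$. Apply Claim 5(i) to finitely many disjoint open cubes, with $\rho_Q=\mu(\bar Q)/|Q|+\eta$. Summing gives
$$\liminf V^\beta\epsilon(\Lambda_V)\ge\kappa\sum_Q|Q|\,\rho_Q^{-\beta}\inf_Qp .$$
Use the dyadic cubes of side $2^{-k}$ in $[-k,k]^d$. As $k\to\infty$, Lebesgue differentiation and Fatou's lemma give the lower bound $\kappa\int p(\rho+\eta)^{-\beta}$. Now let $\eta\to0$.

**Finiteness of $\kappa$.** Put $s_0=V^{-\beta/2}$ and $\tau_0=s_0^{1/H}$. By Claim 2, $\mathcal A(s_0,1/\tau_0)$ has edge mass $O(V)$ and error $O(V^{-\beta})$. Part (a), along a convergent subsequence, shows that $\kappa<\infty$. Positivity is proved in Appendix C.

**Part (b).** Fix $\eta>0$. Take anchors $\mathcal A(s_0,\eta/(C\tau_0))$ with edge mass at most $\eta V$. They give $\|\tilde U_k-U_k\|_4\le C_\eta s_0\tau_0^{-k}$. Choose a cube $D$ so large that
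$$C_\eta^2\,\mathbf P(X_0\notin D)^{1/2}\le\eta,\qquad\int_{D^c}\rho\le\eta .$$

Divide $D$ into cubes $Q_j$ of side at most $\eta$. Let $\rho_j$ be the mean of $\rho$ on $Q_j$ plus $\eta/|D|$. By Jensen's inequality and the uniform continuity of $p$ on $D$, a sufficiently fine division satisfies
$$\kappa\sum_j|Q_j|\,\rho_j^{-\beta}\sup_{Q_j}p\le\mathcal F(\rho)+\eta .$$

Add to the anchors the population of Claim 5(ii) for each pair $(Q_j,\rho_j)$. Denote its scale by $s_j$ and its estimator by $X_j'$. If $\tilde U_0\in Q_j$, let $\hat X$ be the projection of $X'_j$ onto the ball of radius $Rs_j/2$ about $\tilde U_0$. Otherwise let $\hat X=\tilde U_0$.

For fixed $R$ we have $\|\hat X-X_0\|_4=O(s_0)$. The event that $X_0$ and $\tilde U_0$ lie in different parts of the division has probability $o(1)$, so it contributes $o(s_0^2)$. The event that both lie outside $D$ contributes at most $\eta s_0^2$. When both lie in $Q_j$,
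$$|\hat X-X_0|^2\le\ell_{Rs_j}(X_0-X_j')+4|\tilde U_0-X_0|^2\,\mathbf 1\{|\tilde U_0-X_0|>Rs_j/2\}.$$
The last term has mean $O(s_0^2/R^2)$. For large $R$ we conclude that
$$\limsup V^\beta\epsilon(\Lambda_V)\le\mathcal F(\rho)+3\eta .\tag{12}$$

Apart from the anchors, $\mu_{\Lambda_V}/V$ converges to $\sum_j\rho_j\mathbf 1_{Q_j}\,dx$. Let $\eta\to0$ along a diagonal sequence. Together with (a), this proves (b).

**The optimal allocation.** Hölder's inequality gives
$$\int p^a\le\Big(\int p\rho^{-\beta}\Big)^a\Big(\int\rho\Big)^{1-a}.\tag{13}$$
Thus, subject to $\int\rho\le1$, the least value of $\int p\rho^{-\beta}$ is $(\int p^a)^{1+\beta}$. It is attained only by $\rho^*=p^a/\int p^a$. The integral $\int p^a$ is finite by the moment assumption. Vague compactness and parts (a) and (b) now give the final statement. ∎

### B.5 Proof of Theorem 1

By the coarea formula, $M$ admissible neurons have edge mass at most $V=2KhM$. The lower bound in (1) follows from Theorem 2.

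For the upper bound, use the populations in (12) with $\rho=\rho^*$. Consider one of the functions $c\mathbf 1_E$ from Claim 5, where $E$ has $m$ components. Its edge mass is $2cm$. Divide the components into $\lceil m/K\rceil$ groups of at most $K$. For each group, use $\lceil c/h\rceil$ binary neurons of rate $h$.

Merging and thinning their spikes reproduces the original neuron exactly. Since $c$ and $m$ are $o(V)$, the number of neurons used is $2cm/(2Kh)+o(V)$. The anchors require at most $C\eta V+o(V)$ further binary neurons. The total is at most $(1+C\eta)V/(2Kh)$ for large $V$. Letting $\eta\to0$ proves (1), using only binary neurons.

For an asymptotically optimal sequence, let $\mu$ be any vague limit point of $\mu_{\Lambda_M}/(2KhM)$. Its mass is at most one. Since $\kappa>0$, Theorem 2(a) and the equality case of (13) force its absolutely continuous part to have density $\rho^*$. This accounts for all the mass, so $\mu=\rho^*dx$ and (2) follows. The bounds (3) are proved next. ∎

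## C Bounds on the constant

### C.1 A two-point bound

We use the testing argument of Ziv and Zakai (1969). Let $\nu$ be the law of a path $(x_t)_{t\le0}$. Let $f$ be a deterministic, compactly supported perturbation with $f_0=\delta\mathbf e_1$, where $\mathbf e_1$ is the first coordinate vector. Let $\nu_f$ be the law of $x-f$, and set
$$m(x)=\sum_i\int_{-\infty}^0|\lambda_i(x_t+f_t)-\lambda_i(x_t)|\,dt .$$
Then every estimator $u$ satisfies
$$\mathbf P(|u-x_0|\ge\delta/2)\ge\int e^{-m}\,d(\nu\wedge\nu_f).\tag{14}$$

To see this, consider the event $(u-x_0)\cdot\mathbf e_1\ge\delta/2$. By the Poisson coupling, its probability under the path $x$ and the probability of its complement under $x+f$ sum to at least $e^{-m(x)}$. Integrating the first against $\nu$ and the second against $\nu_f$ gives the probabilities of two disjoint error events.

### C.2 Positivity and proof of Corollary 3

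For a Matérn stimulus and $V\ge1$, take $f_t=\delta\chi(t/\tau)\mathbf e_1$, where $\chi$ is a smooth bump with $\chi(0)=1$. Set $\tau=V^{-1/(1+H)}$ and $\delta=c\tau^H$. The squared Cameron–Martin norm of $f$ is at most $C\delta^2\tau^{-2H}=Cc^2$. For small $c$, the measure $\nu\wedge\nu_f$ therefore has mass at least $3/4$.

If $V_\Lambda\le V$, the bound $\int|\lambda(x+z)-\lambda(x)|\,dx\le|z|\,|D\lambda|(\mathbb R^d)$ gives $\mathbf Em\le CV\delta\tau=Cc$. For small $c$ this is at most $1/4$. The right side of (14) is then at least $1/2$, so
$$\epsilon(\Lambda)\ge\delta^2/8=c^2V^{-\beta}/8 .$$
Comparison with Theorem 2(b) shows that $\kappa(d,H)>0$.

In Corollary 3, each tuning function has variation at most $2h$ along every line parallel to $\mathbf e_1$. The coordinates are independent with bounded densities, so $\mathbf Em\le ChM\delta\tau$. The same argument gives the lower bound. For the upper bound, assign $\lfloor M/d\rfloor$ neurons to each coordinate and apply Theorem 1 with $K=1$. ∎

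### C.3 Proof of (3)

**Lower bound.** Consider a scheme of Section B.2 with $d=1$ and $H=1/2$. If $L\le2R$, its loss is $R^2$, so assume $L>2R$. Extend the tuning functions to $\mathbb R$ by their boundary limits, which adds no edge mass. Apply (14) to $y+Z$ with $f_t=\delta(1+t/\tau)_+$, where $\tau>0$ is now a free constant.

For each fixed path $Z$, the mean of $m$ over $y$ is at most $\delta\tau/2$. The laws of $Z$ and $Z-(f-\delta)$ have overlap $2\Phi(-\delta/(2\sqrt\tau))$, where $\Phi$ is the standard normal distribution function. The shift of $y$ loses mass $\delta/L$. By Jensen's inequality,
$$\mathbf P(|u-y|\ge\delta/2)\ge2\Phi\Big(-\frac\delta{2\sqrt\tau}\Big)\Big(e^{-\delta\tau/2}-\frac\delta{2R}\Big).$$

Now $\mathbf E\,\ell_R(u-y)=\frac12\int_0^{2R}\delta\,\mathbf P(|u-y|\ge\delta/2)\,d\delta$. Letting $R\to\infty$ gives
$$\kappa\ge\int_0^\infty\delta\,\Phi\Big(-\frac\delta{2\sqrt\tau}\Big)e^{-\delta\tau/2}\,d\delta\ge\tau\exp\Big(-\frac{8\tau^{3/2}}{3\sqrt{2\pi}}\Big).$$
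The last step is Jensen's inequality for the weight $\delta\,\Phi(-\delta/(2\sqrt\tau))$, which has mass $\tau$ and normalized mean $16\sqrt\tau/(3\sqrt{2\pi})$. Choosing $\tau^{3/2}=\sqrt{2\pi}/4$ gives $\kappa\ge(\pi/(8e^2))^{1/3}$.

**Upper bound.** Use neurons of rate $r/m$ on all intervals of length $w$ with left endpoint in $(w/m)\mathbb Z$, and take $r=w/2$. The total rate is $r$ and the edge density is one. Let $c_k$ be the field center for the $k$th most recent spike. Use the estimator $u=\sum_{k\ge1}2^{-k}c_k$, which moves halfway to the field center at each spike.

The spike times are independent of the stimulus. The Brownian increments between spikes contribute $r^{-1}\sum_{k\ge0}4^{-k}=4/(3r)$ to the MSE. Given the path and the spike times, the errors of the field centers are independent, with means $O(1/m)$ and variances at most $w^2/12$. The MSE is therefore at most
$$\frac8{3w}+\frac{w^2}{36}+O(1/m),$$
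which equals $(4/3)^{1/3}+O(1/m)$ when $w^3=48$.

To obtain a scheme, restrict the population to $(0,L)$, with $L$ a multiple of $w/m$. Use only the spikes in $[-T,0]$, giving the leftover weight to the oldest one. For fixed $R$, let $L\to\infty$, then $T\to\infty$, then $m\to\infty$. The loss is bounded, so $\kappa_R\le(4/3)^{1/3}$ for every $R$. ∎
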